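# On-line Learning with Analytic Losses: The Memory Needed to Match Batch Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Murata showed that optimally annealed on-line learning has the learning curve of batch learning near an optimum with a positive definite Hessian. We make the same comparison for losses that are analytic in $m$ bounded parameters and have exponential tails. We assume no convexity, realizability, non-degeneracy or good initial value. Memory after $t$ examples is counted in words of $\log_2 t$ bits, and computation is not restricted.

If the number of words tends to infinity, however slowly, a one-pass learner matches the generalization error of the global batch minimizer up to $o(t^{-1/2})$, uniformly over distributions with a common tail bound. If the distribution has full support and all optimal parameters give the same loss function, then the two learning curves are asymptotic to the same $\gamma t^{-\kappa}$, or both decay faster than every power of $t$. With a large fixed number $B$ of words, the uniform gap is asymptotically at most $\exp(-cB^{1/m})\,t^{-1/2}$. For an explicit loss, no learner has a worst-case gap below $\exp(-CB^{1/m})\,t^{-1/2}$.

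## 1 Batch Learning, On-line Learning and Memory

Suppose that a learning system with parameter $\theta\in\Theta=[-1,1]^m$ suffers a loss $d(z;\theta)$ on an example $z$. The examples $z_1,z_2,\dots$ lie in a closed subset $\mathcal Z$ of a Euclidean space and are drawn independently from an unknown distribution $p$. Write

$$
D(\theta)=E_p\,d(z;\theta),\qquad D_*=\min_\Theta D,\qquad \hat D_t(\theta)=\frac1t\sum_{i=1}^t d(z_i;\theta).
$$

Batch learning returns a measurably chosen global minimizer $\theta_t^{\rm bat}$ of $\hat D_t$. We compare its learning curve with that of an on-line estimator $\hat\theta_t$:

$$
R_t^{\rm bat}=E\,D(\theta_t^{\rm bat})-D_*,\qquad R_t=E\,D(\hat\theta_t)-D_* .
$$

Call the problem *regular* if $D$ has a single minimizer $\theta_*$, this point is interior, the Hessian $Q_*$ of $D$ at $\theta_*$ is positive definite, and $G_*=E_p(\nabla d\,\nabla d^T)$ at $\theta_*$ is not zero. Murata [16, Corollary 6] studied the rule

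$$
\hat\theta_{t+1}=\hat\theta_t-\frac1{t+1}Q_*^{-1}\nabla d(z_{t+1};\hat\theta_t)\tag{1}
$$

in the neighborhood of such an optimum. He found that both learning curves are

$$
\frac1{2t}\operatorname{tr}(Q_*^{-1}G_*)+o(1/t).\tag{2}
$$

Thus a learner that keeps a few numbers does as well as one that keeps the whole sample. He also named two obstacles to this conclusion: local minima, and the degenerate Hessians of over-realizable networks.

The regular case is now well understood. Related efficiency results are given in [1, 6], and averaging removes the need to know $Q_*$ [17]. Finite-sample versions are known for convex problems [9, 14, 15]. Beyond the regular case, Dereich and Kassing [8] obtained limit laws for averaged stochastic descent on the event of convergence to a manifold of minima whose normal Hessian is non-degenerate. Tadić [20] obtained convergence rates at more general non-isolated minima. The batch estimator in degenerate models is studied in [10, 23].

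A general way to imitate batch learning is to approximate the loss by a polynomial in $\theta$ and accumulate its coefficients, as is done for generalized linear models in [12]. For an analytic loss and accuracy polynomial in $1/t$, this uses on the order of $(\log t)^m$ running sums.

We remove both of Murata's obstacles with a number of stored values that grows arbitrarily slowly. We also show that some growth is necessary if the comparison is to be uniform in $p$. To our knowledge neither result was known.

**Assumption 1.** There are an open set $U\subset\mathbf C^m$ containing $\Theta$ and a continuous function $M:\mathcal Z\to[1,\infty)$ such that $d$ extends continuously to $\mathcal Z\times U$, is holomorphic in $\theta$, and satisfies $|d(z;\theta)|\le M(z)$. For a fixed $b>0$, the distribution belongs to

$$
\mathcal P=\{p:E_p\,e^{M(z)/b}\le2\}.
$$

This assumption is in force throughout. It covers the squared error of a multilayer perceptron with tanh or logistic units, bounded weights, bounded inputs and Gaussian output noise, with or without $l_2$ regularization. The target may be any bounded function.

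A single real number can encode a whole sample, so we count memory in bits.

**Definition 1.** An *on-line learner* has at each time $t$ a state $W_t$ in a finite set. The state is a function of $t$, $W_{t-1}$, $z_t$ and possibly fresh random bits. The estimator $\hat\theta_t$ is a function of $t$ and $W_t$. These functions may depend on the loss and on $\mathcal P$, but not on $p$. The learner has *$B$ words* if its state set has at most $t^B$ elements for all large $t$. We also allow $B$ to depend on $t$.

Rule (1), carried out to a precision polynomial in $1/t$, has $O(m)$ words. Definition 1 limits only what is kept from one example to the next.

## 2 Asymptotic Comparison with Batch Learning

### 2.1 Training Error

In a degenerate model, distant parameters can describe nearly the same system. We therefore measure distance by

$$
\Delta(\theta,\theta')=\sup_{z\in\mathcal Z}\frac{|d(z;\theta)-d(z;\theta')|}{M(z)}\le2 .
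$$

Let $a>0$ be the constant of Lemma 1 in Section 3, which depends only on the loss, and put

$$
\delta_N=\exp(-aN^{1/m}/3).
$$

**Theorem 1.** *For all integers $N\ge1$ and $A\ge2$ there are a deterministic on-line learner with $7N+C_A$ words and a time $t_0$ with the following property. For all $p\in\mathcal P$ and $t\ge t_0$, with probability at least $1-t^{-A}$,*

$$
\hat D_t(\hat\theta_t)\le\hat D_t(\theta)+\frac{\xi_t}{\sqrt t}\,\Delta(\hat\theta_t,\theta)+t^{-A}\qquad\text{for all }\theta\in\Theta,\tag{3}
$$

*where $\xi_t\ge0$ is a random variable satisfying*

$$
(E\,\xi_t^q)^{1/q}\le C_q\,\delta_N\qquad\text{for every }q\ge1.\tag{4}
$$

*Apart from the loss and $b$, the constant $C_A$ depends only on $A$, and $C_q$ only on $q$.*

The learner is described in Section 3, and the proof is in Appendix A.3.

The sampling error of $\hat D_t(\theta)-\hat D_t(\theta')$ is at most of order $\Delta(\theta,\theta')/\sqrt t$. Inequality (3) says that the learner minimizes the empirical loss up to a small multiple of this bound, at all distances simultaneously. Hence it does not have to know the scale at which the batch estimator fluctuates.

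We call any sequence of estimators *$(N,A)$-accurate* if it has the property stated in Theorem 1 for some $t_0$. The next two theorems use nothing else about the learner.

### 2.2 Learning Curve

**Theorem 2.** *Fix $p\in\mathcal P$. Assume that the problem is regular, or that $p$ has support $\mathcal Z$ and all minimizers of $D$ give the same function $d(\cdot\,;\theta_*)$. Then one of the following holds.*

*(a) There are a rational $\kappa>1/2$ and a constant $\gamma>0$ such that $R_t^{\rm bat}\sim\gamma t^{-\kappa}$. Every $(N,A)$-accurate sequence with $A>\kappa$ satisfies*

$$
\limsup_{t\to\infty}\frac{E\,|D(\hat\theta_t)-D(\theta_t^{\rm bat})|}{R_t^{\rm bat}}\le C(p)\sqrt{\delta_N},\tag{5}
$$

*where $C(p)$ does not depend on $N$ or $A$.*

*(b) $R_t^{\rm bat}$ decays faster than every power of $t$, and every $(N,A)$-accurate sequence has $R_t=O(t^{-A})$.*

*A regular problem falls under (a), with $\kappa=1$ and $\gamma=\frac12\operatorname{tr}(Q_*^{-1}G_*)$.*

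Appendix A.4 gives the proof and a formula for $\gamma$. The description of $R_t^{\rm bat}$ through the maximum of a Gaussian process is of the kind found in [10, 23]. Our point is that an on-line learner with little memory shares it. Since the absolute value in (5) is inside the expectation, the two excess losses are close on the same sample.

Consider a student perceptron larger than its teacher, with unregularized squared error and Gaussian noise, and take $\mathcal Z$ to be the support of the examples. The optimal set may be singular, but all its points give the teacher's function. Case (a) then applies with $\kappa=1$. Other exponents also occur. For $d(z;\theta)=\theta^4-z\theta$ with $z$ uniform on $[-1,1]$, we have $\kappa=2/3$.

### 2.3 Trade-off between Memory and Accuracy

The following comparison needs no condition on the support or on the optimal set.

**Theorem 3.** *There is a constant $C$, depending only on the loss and $b$, such that every $(N,A)$-accurate sequence satisfies*

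$$
\limsup_{t\to\infty}\ \sup_{p\in\mathcal P}\ \sqrt t\;E\,|D(\hat\theta_t)-D(\theta_t^{\rm bat})|\le C\,\delta_N^{1/3}.
$$

The proof is in Appendix A.5. With Theorem 1 for $A=2$, it shows that $B$ words achieve a gap of at most $\exp(-cB^{1/m})\,t^{-1/2}$ for large $B$.

This dependence on $B$ is optimal. Take $\mathcal Z=[-1,1]^m$, and consider fitting the center of one periodic bump:

$$
d(z;\theta)=-\prod_{i=1}^m\frac{3}{5-4\cos\pi(z^i-\theta^i)}.\tag{6}
$$

Here $M$ can be taken constant, so $\mathcal P$ contains all distributions when $b$ is large. Let $p_0$ be the uniform distribution.

**Theorem 4.** *For the loss (6) there is $C=C(m)$ such that every on-line learner with a fixed number $B\ge1$ of words, randomized or not, satisfies*

$$
\liminf_{t\to\infty}\sqrt t\;E_{p_0}\big(\hat D_t(\hat\theta_t)-\min\hat D_t\big)\ge\exp(-CB^{1/m}),\tag{7}
$$

$$
\liminf_{t\to\infty}\ \sup_p\ \sqrt t\,\big(R_t-R_t^{\rm bat}\big)\ge\exp(-CB^{1/m}).\tag{8}
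$$

*The supremum may be restricted to densities between $1/2$ and $3/2$ relative to $p_0$.*

The proof is in Appendix A.6. Its first step adapts the multi-scale information argument of Braverman, Garg and Woodruff for the coin problem [7].

Thus $O((\log(1/\delta))^m)$ words suffice for a uniform gap of $\delta t^{-1/2}$ under Assumption 1, and this order is necessary for (6). The unfavorable distribution in (8) depends on $t$. No such bound can hold at one prescribed distribution, since a constant estimator can be optimal there.

**Corollary 5.** *Let $B_t\to\infty$, arbitrarily slowly. There is a deterministic on-line learner with $B_t$ words such that*

$$
\sup_{p\in\mathcal P}\sqrt t\,|R_t-R_t^{\rm bat}|\to0.\tag{9}
$$

*For each $p$ satisfying the hypothesis of Theorem 2, the same learner has $R_t/R_t^{\rm bat}\to1$ in case (a), and $R_t$ decays faster than every power of $t$ in case (b). For the loss (6), with $\mathcal P$ containing all distributions, no learner with a bounded number of words satisfies (9).*

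The proof is in Appendix A.7.

## 3 Learning Algorithm

### 3.1 Expansion of the Loss

**Lemma 1.** *There are continuous functions $\phi_j$ on $\mathcal Z$, functions $e_j$ analytic near $\Theta$, and numbers $\sigma_j=Ce^{-aj^{1/m}}$ with $a>0$, such that*

$$
d(z;\theta)=\sum_{j\ge1}\phi_j(z)e_j(\theta),\qquad|\phi_j(z)|\le M(z),\qquad|e_j(\theta)|\le\sigma_j,
$$

$$
|e_j(\theta)-e_j(\theta')|\le\sigma_j\,\Delta(\theta,\theta')\qquad(\theta,\theta'\in\Theta).\tag{10}
$$

*The Chebyshev coefficients of $e_j$ decay geometrically in the degree, uniformly in $j$.*

The proof is in Appendix A.1. An ordinary polynomial expansion gives (10) with the Euclidean distance. The stronger form with $\Delta$ is what allows us to treat degenerate models.

Put $c_j=E_p\phi_j$ and $\hat c_j=t^{-1}\sum_{i\le t}\phi_j(z_i)$. Then $D=\sum_jc_je_j$ and $\hat D_t=\sum_j\hat c_je_j$. Such a sum can be minimized without storing its coefficients, provided they can be requested repeatedly.

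**Lemma 2.** *Fix $A$, let $T$ be large, and let $J=O((\log T)^m)$. Suppose that fixed numbers $\tilde c_1,\dots,\tilde c_J\in[-T,T]$ are available one at a time on request. There is a deterministic routine that minimizes $\sum_{j\le J}\tilde c_je_j$ over $\Theta$ to within $T^{-A-1}$. It keeps $O(\log T)$ bits between requests and makes at most $\exp((\log\log T)^{O(1)})$ requests. Its output has $O(\log T)$ bits.*

Appendix A.2 derives this from known results in real algebraic geometry.

### 3.2 Recovering Coefficients from New Examples

Only the first $N$ coefficients need nearly the whole sample. The others have small weights $\sigma_j$, so they can be estimated one after another from short stretches of data. The difficulty is that there is no room to store all these estimates.

We use later examples to recover them. For a middle range of $j$ we store only the low-order digits, because a rough new estimate supplies the high-order ones. This is the idea of coding with side information [24]. For the remaining $j$ we store nothing individually. We round new estimates on a grid shifted so that the same value is obtained each time, as in [13, 19].

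Fix $N$, $A$ and a starting time $S\ge0$; for Theorem 1, take $S=0$. Put $\beta=e^{-aN^{1/m}}/10$. From a sufficiently large time on, which is at least $S/\beta$, divide time into consecutive epochs $(T,T+\lfloor\beta T\rfloor]$. For the epoch starting at $T$, set

$$
L=2^{\lceil(\log T)^{1/(2m+2)}\rceil},\qquad\epsilon=L^2T^{-1/2}.
$$

Let $J_1$ and $J$ be the least integers such that

$$
\sum_{j>J_1}\sigma_j\le L^{-4},\qquad\sum_{j>J}\sigma_j\le T^{-A-1}.
$$

For large $T$ we have $N<J_1<J$, $J_1=O((\log L)^m)$ and $J=O((\log T)^m)$. The number $L$ grows more slowly than every power of $T$, but faster than $\exp((\log\log T)^k)$ for every $k$.

Whenever $\phi_j(z_i)$ is added to a sum, it is first clipped to $[-i,i]$ and rounded to a multiple of $2^{-\lceil\log_2i\rceil}$. A *probe* of coordinate $j$ is the average of $\phi_j$ over the next $\lceil T/L^2\rceil$ examples.

**Definition 2.** The learner maintains the sums of $\phi_1,\dots,\phi_N$ over all examples after time $S$. In each epoch it also performs the following steps.

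1. For $j\le N$, store the average $\tilde c_j$ over the times $(S,T]$.
2. For $j=N+1,\dots,J_1$ in turn, average $\phi_j$ over the next $\lfloor\beta T/(2j^2)\rfloor$ examples. Round the result to $\tilde c_j=k_jT^{-1/2}$ with $k_j$ an integer. Store only $k_j\bmod L^3$.
3. Consider in turn the grids $10\epsilon\,(s+(J+1)\mathbf Z)$, $s=0,\dots,J$. For each grid, probe every coordinate $J_1<j\le J$. Keep the first grid from which all these probes are more than $2\epsilon$ away.
4. Run the routine of Lemma 2, answering a request for coordinate $j$ as follows.
   - If $j\le N$, return the stored value.
   - If $N<j\le J_1$, make a probe and return the nearest $kT^{-1/2}$ with $k\equiv k_j\pmod{L^3}$.
   - If $J_1<j\le J$, make a probe and round it down to the chosen grid.

At the end of the epoch, the output of the routine becomes the estimator. The old estimator is kept if no grid is accepted, if more than $L$ probes are needed, or if the routine leaves its input range or resource bounds. The initial estimator is arbitrary.

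## 4 Conclusion

For analytic losses with exponential tails, we have extended the equivalence of on-line and batch learning to problems with local minima, degenerate Hessians and unrealizable targets. Any unbounded number of words gives a uniform gap of $o(t^{-1/2})$. Under the hypothesis of Theorem 2, it also reproduces the exponent and leading constant of every polynomially decaying batch learning curve. With $B$ words, the best uniform gap for the hardest losses is $\exp(-\Theta(B^{1/m}))\,t^{-1/2}$.

These results concern information and storage. Our learner is not a gradient rule, and the time from which its guarantee holds is very large. Near a regular optimum, rule (1) remains much cheaper.

## A Proofs of Lemmas and Theorems

The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm. For a sequence $g=(g_j)$, put $\|g\|_\sigma=\sum_j\sigma_j|g_j|$, and let $\ell^1(\sigma)$ be the corresponding space. We write

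$$
g_t=\big(\sqrt t\,(c_j-\hat c_j)\big)_{j\ge1},\qquad\Gamma_t=\|g_t\|_\sigma .
$$

For deterministic weights $w_i$, the Marcinkiewicz–Zygmund inequality gives

$$
\Big\|\sum_iw_i(\phi_j(z_i)-c_j)\Big\|_q\le C_q\Big(\sum_iw_i^2\Big)^{1/2}\tag{11}
$$

uniformly in $j$ and $p\in\mathcal P$. In particular, $\|\Gamma_t\|_q\le C_q$.

### A.1 Proof of Lemma 1

Let $E_r$ be the product of $m$ open ellipses with foci $\pm1$ and sum of semi-axes $r$. Choose $r>1$ so that the closure of $E_{r^4}$ lies in $U$. The product Chebyshev polynomials $T_\nu$ satisfy $|T_\nu|\le r^{|\nu|}$ on $E_r$. By Cauchy's formula, the Chebyshev coefficients of $d(z;\cdot)$ are at most $2^mM(z)r^{-4|\nu|}$ in absolute value.

Consider the real Hilbert space of series $f=\sum_\nu f_\nu T_\nu$ with $\|f\|^2=\sum_\nu r^{6|\nu|}f_\nu^2$. Convergence in this space implies uniform convergence on $E_r$. The map $z\mapsto d(z;\cdot)$ is continuous into it, with norm at most $CM(z)$.

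Let $V$ be the closed span of the functions $d(z;\cdot)$. Let $V_n\subset V$ consist of the elements with $f_\nu=0$ for $|\nu|<n$. Then $V_n$ has codimension at most $n^m$ in $V$, and $\bigcap_nV_n=\{0\}$. Concatenating orthonormal bases of the spaces $V_n\ominus V_{n+1}$ gives an orthonormal basis $(e_j)$ of $V$ with $e_j\in V_n$ whenever $j>n^m$. If $V$ is finite-dimensional, complete the list with zeros.

The coefficients of $e_j$ are bounded by $r^{-3|\nu|}$. Taking $n=\lceil j^{1/m}\rceil-1$, we obtain

$$
\sup_{E_r}|e_j|\le\sum_{|\nu|\ge n}r^{-2|\nu|}\le Cr^{-j^{1/m}}.\tag{12}
$$

Put $\phi_j(z)=\langle d(z;\cdot),e_j\rangle$ and $a=\log r$. After rescaling $\phi_j$ and $e_j$ by reciprocal constants, all assertions except (10) follow.

For (10), we use two facts about the ring of holomorphic germs at a point [11, Section 6.3]. It is Noetherian. Also, if holomorphic functions converge uniformly on a neighborhood of the point and their germs lie in an ideal, then the germ of the limit lies in that ideal.

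Fix $x_0\in\Theta\times\Theta$, and write $F_z(\theta,\theta')=d(z;\theta)-d(z;\theta')$. The ideal generated at $x_0$ by all the $F_z$ is generated by finitely many of them, say $F_{z^{(1)}},\dots,F_{z^{(k)}}$. The bounded holomorphic functions on $E_r\times E_r$ whose germs lie in this ideal form a Banach space $\mathcal V$ under the supremum norm. For every $e\in V$, this space contains $e(\theta)-e(\theta')$.

The space $\mathcal V$ is the union over $n$ of the closed, convex, symmetric sets

$$
\Big\{F\in\mathcal V:\ |F|\le n\sum_i|F_{z^{(i)}}|\ \text{ within distance }1/n\text{ of }x_0\Big\}.
$$

By Baire's theorem, one of these sets contains a ball about the origin. Hence, on a neighborhood of $x_0$ in $\Theta\times\Theta$,

$$
|e(\theta)-e(\theta')|\le C\sup_{E_r}|e|\cdot\Delta(\theta,\theta')\qquad\text{for all }e\in V.
$$

Finitely many such neighborhoods cover $\Theta\times\Theta$, and (12) now gives (10). □

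### A.2 Proof of Lemma 2

We use the following known result. Fix $m$. Suppose that a read-only input of length $n$ encodes a rational polynomial $P$ in $m$ variables in dense form, a box with rational corners, and a rational number $v$. Then a deterministic machine with $(\log n)^{O(1)}$ bits of work space can decide whether $P\le v$ somewhere in the box. Indeed, this problem has polylogarithmic parallel bit complexity ([3] and [18, Theorem 1.1]), and polylogarithmic parallel time can be simulated in polylogarithmic space [5]. Counting configurations shows that the machine halts within $\exp((\log n)^{O(1)})$ steps.

Truncate the Chebyshev series of each $e_j$ at degree $O(\log T)$. The resulting monomial coefficients have size $T^{O(1)}$, since those of the univariate Chebyshev polynomial of degree $k$ are at most $3^k$. Round these coefficients and the $\tilde c_j$ to $O(\log T)$ binary places. The corresponding linear combination is a polynomial $P$ with

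$$
\sup_\Theta\Big|P-\sum_{j\le J}\tilde c_je_j\Big|\le T^{-A-1}/4 .
$$

Its dense description has length $(\log T)^{O(1)}$. We do not store this description. Any of its bits can be computed with an accumulator of $O(\log T)$ bits by requesting each $\tilde c_j$ once. The approximations to the $e_j$ depend only on the loss, $A$ and $T$, so they are part of the update rule.

Both $P$ and its gradient are bounded by $T^{O(1)}$ on $\Theta$. With $O(\log T)$ decisions, bisection finds $v$ such that

$$
\min P\le v\le\min P+T^{-A-1}/4.
$$

With $O(\log T)$ further decisions, repeated halving finds a box that meets $\{P\le v\}$ and on which $P$ varies by at most $T^{-A-1}/4$. Its center is the required point.

The current box and threshold take $O(\log T)$ bits. The total number of requests is at most $O(J\log T)\exp((\log\log T)^{O(1)})$, which has the stated form. □

### A.3 Proof of Theorem 1

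We allow any starting time $S$, with $t_0$ depending on it.

**Memory and examples.** Each running sum takes $3\log_2t+O(1)$ bits. The $N$ sums and their stored copies therefore take at most $7N$ words for large $t$. The residues take

$$
O(J_1\log L)=O((\log L)^{m+1})=O(\sqrt{\log T})
$$

bits. One further accumulator, the counters, the grid index, the current estimator and the routine take $C_A$ words.

Step 2 uses at most $\beta T/3$ examples, and the probes use at most $L\lceil T/L^2\rceil=o(T)$. So all steps fit in the epoch.

**Recovery of the coefficients.** Let the estimator at time $t$ be the one due from the epoch that started at $T$. Then $T\le t\le(1+\beta)^2T$. The $L$ blocks available for probes are at deterministic positions. Let $\Omega$ be the event on which:

- $M(z_i)\le T$ throughout this epoch;
- each average in Step 2, before rounding, is within $\epsilon/2$ of its mean;
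- the same holds for the average of each $\phi_j$, $j\le J$, over each probe block.

For large $T$, each of these averages involves at least $T/L^2$ examples. Bernstein's inequality gives, uniformly in $p$,

$$
\Pr(\Omega^c)\le2Te^{-T/b}+2J(L+1)e^{-cL^2}\le t^{-A}.
$$

On $\Omega$, every probe of coordinate $j$ is within $\epsilon$ of $c_j$, including rounding. The same is true of each $\tilde c_j$ from Step 2.

For $N<j\le J_1$, a probe is thus within $2L^2T^{-1/2}$ of $\tilde c_j$. The values with the stored residue are $L^3T^{-1/2}$ apart. Therefore every request returns $\tilde c_j$.

Points of different grids in Step 3 are at least $10\epsilon$ apart, so each $c_j$ is within $3\epsilon$ of at most one grid. There are $J+1$ grids and at most $J$ coordinates. Hence some grid passes the test. For the accepted grid, every $c_j$ with $J_1<j\le J$ is more than $\epsilon$ from the grid. All its probes then lie in the same cell, and every request returns the same number $\tilde c_j$. This number satisfies

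$$
|\tilde c_j-c_j|\le10(J+1)\epsilon.\tag{13}
$$

Lemma 2 now applies. The total number of probes is at most $J(J+1)+\exp((\log\log T)^{O(1)})\le L$, so the epoch succeeds. Define $\tilde c_j=c_j$ for $j>J$, and put $\tilde D=\sum_j\tilde c_je_j$. By the choice of $J$, on $\Omega$ and for large $t$,

$$
\tilde D(\hat\theta_t)\le\min\tilde D+CT^{-A-1}\le\min\tilde D+t^{-A}.
$$

Let $\xi_t=\sqrt t\,\|\tilde c-\hat c\|_\sigma$ on $\Omega$, and $\xi_t=0$ elsewhere. Then (10) gives (3).

**Size of $\xi_t$.** Clipping and rounding change any of the sums by at most

$$
\sum_{i\le t}\big(1/i+M(z_i)\mathbf 1\{M(z_i)>i\}\big),
$$

whose $L^q$ norm is at most $C_q\log t$.

For $j\le N$, apart from this error, $\tilde c_j-\hat c_j$ has the form in (11), with

$$
\sum_iw_i^2=\frac1{T-S}-\frac1t\le\frac{4\beta}t .
$$

For $N<j\le J_1$, (11) gives $\|\tilde c_j-\hat c_j\|_q\le C_qj/\sqrt{\beta t}$. For larger $j$ we use (13) and $\|c_j-\hat c_j\|_q\le C_q/\sqrt t$. Summing over $j$,

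$$
\|\xi_t\|_q\le C_q\Big(\sqrt\beta+\beta^{-1/2}\sum_{j>N}j\sigma_j+\frac{J+1}{L^2}+\frac{\log t}{\sqrt t}\Big).
$$

Since $\sum_{j>N}j\sigma_j\le C\exp(-\frac56aN^{1/m})$, the first two terms are at most $C\delta_N$. The last two are at most $\delta_N$ for large $t$. This proves (4). □

### A.4 Proof of Theorem 2

Constants in this subsection may depend on $p$, but not on $N$ or $A$. Put $K=D-D_*$ and $f_\theta=d(\cdot\,;\theta)-d(\cdot\,;\theta_*)$. If $K\equiv0$, case (b) holds, so assume otherwise.

We use a standard property of subanalytic functions [4, 21]. If $K$ and $F$ are analytic near $\Theta$ and $\min_\Theta K=0$, then

$$
r\mapsto\max\{F(\theta):\theta\in\Theta,\ K(\theta)\le r\}\tag{14}
$$

either vanishes for all small $r>0$ or is asymptotic to a nonzero constant times a rational power of $r$ as $r\downarrow0$.

**The exponent.** Both $K$ and $E_pf_\theta^2$ are analytic. Let

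$$
\omega(r)=\max\{\|f_\theta\|_2:K(\theta)\le r\}.
$$

By hypothesis and compactness, $\omega(r)\to0$. Also $\omega(r)\ge r$ for small $r$, because $K$ takes the value $r$ and $\|f_\theta\|_2\ge K(\theta)$. Hence $\omega(r)\sim c_0r^\alpha$ for some $c_0>0$ and rational $\alpha\in(0,1]$. We claim that

$$
\Delta(\theta,\theta_*)\le CK(\theta)^\alpha\qquad(\theta\in\Theta).\tag{15}
$$

In a regular problem, $K\asymp|\theta-\theta_*|^2$, $\alpha=1/2$ and $\Delta(\theta,\theta_*)\le C|\theta-\theta_*|$. This gives (15).

In the other case, when $\Delta(\theta,\theta_*)>0$, (10) shows that $f_\theta/\Delta(\theta,\theta_*)$ belongs to

$$
\Big\{u=\sum_jx_j\phi_j:\ |x_j|\le\sigma_j,\ \ \sup_{\mathcal Z}|u|/M=1\Big\}.
$$

This set is compact in the norm $\sup|u|/M$ and consists of nonzero continuous functions. Since $p$ has full support, $\|u\|_2$ has a positive minimum on it. Thus $\Delta(\theta,\theta_*)\le C\|f_\theta\|_2$, and (15) follows.

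Let $\Omega$ be the event on which (3) holds. Taking $\theta=\theta_*$ in (3) and using (10) and (15), we get on $\Omega$

$$
K(\hat\theta_t)\le C(\Gamma_t+\xi_t)\,t^{-1/2}K(\hat\theta_t)^\alpha+t^{-A}.\tag{16}
$$

The batch estimator is $(N,A)$-accurate for all $N$ and $A$, with $\xi_t=0$. Everything below therefore applies to it too.

If $\alpha=1$, the moment bounds and (16) give $K(\hat\theta_t)\le2t^{-A}$ except with probability $O(t^{-A})$. This is case (b).

From now on let $\alpha<1$, and put

$$
\kappa=\frac1{2(1-\alpha)},\qquad r_t=t^{-\kappa},\qquad k_t=K(\hat\theta_t)/r_t .
$$

Note that $t^{-1/2}r_t^\alpha=r_t$. Assume $A>\kappa$. By (16),

$$
k_t\mathbf 1_\Omega\le C(\Gamma_t+\xi_t)^{2\kappa}+2t^{\kappa-A},\qquad E(k_t\mathbf 1_{\Omega^c})\le Ct^{\kappa-A}.\tag{17}
$$

**The limiting problem.** For $g\in\ell^1(\sigma)$ define

$$
h_r(g)=r^{-\alpha}\max_{K(\theta)\le r}\ \sum_jg_j\big(e_j(\theta)-e_j(\theta_*)\big)\ge0 .
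$$

By (10) and (15), these functions have a common Lipschitz constant, and $h_r(0)=0$. If $g$ has finite support, $h_r(g)$ converges as $r\downarrow0$, by boundedness and the property of (14). Hence $h_r$ converges to a Lipschitz function $h$, uniformly on compact subsets of $\ell^1(\sigma)$.

The sequence $g_t$ is tight in this space, because $E\sum_j\sqrt{\sigma_j}\,|g_{t,j}|\le C$. By the finite-dimensional central limit theorem, it converges in law to a centered Gaussian sequence $g$ with the covariances of $(\phi_j)$. Tightness also gives

$$
\zeta_t:=\sup_{0<r\le\sqrt{r_t}}|h_r(g_t)-h(g_t)|\to0
$$

in probability. The convergence holds in $L^2$ as well, since $\zeta_t\le C\Gamma_t$.

The function $\varphi(k)=k-k^\alpha h(g_t)$ on $[0,\infty)$ is minimized at $k_t^*=(\alpha h(g_t))^{2\kappa}$. Moreover,

$$
\varphi(k)-\varphi(k_t^*)\ge c\big(\sqrt k-\sqrt{k_t^*}\big)^2 .\tag{18}
$$

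This is immediate if $k_t^*=0$. Otherwise put $x=k/k_t^*$, and observe that

$$
\frac{x-1-(x^\alpha-1)/\alpha}{(\sqrt x-1)^2}
$$

extends to a positive continuous function on $[0,\infty]$.

**Comparison.** Put $\Phi(\theta)=(\hat D_t(\theta)-\hat D_t(\theta_*))/r_t$, and work on the event

$$
\Omega'=\Omega\cap\{k_t\le r_t^{-1/2},\ k_t^*\le r_t^{-1/2}\}.
$$

The definition of $h_r$ gives $\Phi(\hat\theta_t)\ge\varphi(k_t)-\zeta_tk_t^\alpha$. It also gives a point $\theta$ with

$$
K(\theta)\le k_t^*r_t,\qquad\Phi(\theta)\le\varphi(k_t^*)+\zeta_t(k_t^*)^\alpha.
$$

Apply (3) to this point. Using (15), (18) and the triangle inequality for $\Delta$, we obtain

$$
c\big(\sqrt{k_t}-\sqrt{k_t^*}\big)^2\le(C\xi_t+\zeta_t)\big(k_t^\alpha+(k_t^*)^\alpha\big)+t^{\kappa-A}.
$$

By (17) and $k_t^*\le C\Gamma_t^{2\kappa}$, all moments of $k_t\mathbf 1_\Omega$ and $k_t^*$ are bounded, and the complement of $\Omega'$ contributes $o(1)$ to $E(k_t+k_t^*)$. Two applications of the Cauchy–Schwarz inequality now give

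$$
E\big(\sqrt{k_t}-\sqrt{k_t^*}\big)^2\le C\|\xi_t\|_2+o(1),\qquad E|k_t-k_t^*|\le C\|\xi_t\|_2^{1/2}+o(1).\tag{19}
$$

For the batch estimator, (19) and uniform integrability yield

$$
t^\kappa R_t^{\rm bat}\to\gamma=E\big[(\alpha h(g))^{2\kappa}\big].\tag{20}
$$

To see that $\gamma>0$, let $\theta_r$ attain $\omega(r)$. By (10) and (15), along a sequence $r\downarrow0$ the numbers $r^{-\alpha}(e_j(\theta_r)-e_j(\theta_*))$ converge for all $j$ to limits $x_j$ with $|x_j|\le C\sigma_j$. The function $\sum_jx_j\phi_j$ has $L^2$ norm $c_0$ and mean $\lim r^{-\alpha}K(\theta_r)=0$. Hence $h(g)\ge\sum_jg_jx_j$, where the right side is a centered Gaussian variable of variance $c_0^2$. So $\gamma>0$.

The variable $k_t^*$ is the same for the two estimators. Therefore (19), (20) and (4) imply (5).

Finally, in a regular problem,

$$
h(g)=(2v^TQ_*^{-1}v)^{1/2},\qquad v=\sum_jg_j\nabla e_j(\theta_*).
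$$

The vector $v$ is centered Gaussian with covariance $G_*$, so (20) gives $\gamma=\frac12\operatorname{tr}(Q_*^{-1}G_*)$. □

### A.5 Proof of Theorem 3

Put $F=\sqrt t\,(D-D_*)$. For $s>0$ define

$$
\Psi(s,g)=\max_{\theta\in\Theta}\Big(\sum_jg_je_j(\theta)-sF(\theta)\Big).
$$

This function is 1-Lipschitz in $g$ for $\|\cdot\|_\sigma$, and $\Psi(s,0)=0$.

When (3) holds, both estimators attain $\Psi(1,g_t)$ to within $\varepsilon=2\xi_t+t^{1/2-A}$. For any such point $\theta$ and $0<\tau\le1/2$,

$$
\frac{\Psi(1,g_t)-\Psi(1+\tau,g_t)-\varepsilon}{\tau}\le F(\theta)\le\frac{\Psi(1-\tau,g_t)-\Psi(1,g_t)+\varepsilon}{\tau}.
$$

The event on which (3) fails contributes $O(t^{1/2-A})$. Consequently,

$$
E|F(\hat\theta_t)-F(\theta_t^{\rm bat})|\le\frac{E[\Psi(1-\tau,g_t)-2\Psi(1,g_t)+\Psi(1+\tau,g_t)]+C\delta_N}{\tau}+o(1).\tag{21}
$$

Here and below, $o(1)$ is uniform in $p$ for fixed $N$ and $\tau$.

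Replacing all but the first $N$ coordinates of $g_t$ by zero changes each expectation of $\Psi$ by at most $C\sum_{j>N}\sigma_j\le C\delta_N$. Next replace those $N$ coordinates by a Gaussian vector $g=\Sigma^{1/2}x$ with the same covariance, where $x$ is standard normal in $\mathbf R^N$. This costs $o(1)$. Indeed, smoothing a Lipschitz function at scale $u$ and applying Lindeberg's replacement argument gives an error $C_N(u+u^{-2}t^{-1/2})$. That argument uses only a bound on third moments and allows $\Sigma$ to be singular.

By a change of variables,

$$
\psi(s):=E\,\Psi(s,g)=s\,E\,\Psi(1,g/s)=\frac{s^{N+1}}{(2\pi)^{N/2}}\int\Psi(1,\Sigma^{1/2}y)\,e^{-s^2|y|^2/2}\,dy .
$$

Differentiating under the integral gives, for $1/2\le s\le3/2$,

$$
|\psi''(s)|\le C\,E\big[\|g\|_\sigma(N+|x|^2)^2\big]\le CN^2 .
$$

So the right side of (21) is at most $C(N^2\tau+\delta_N/\tau)+o(1)$. Take $\tau=\sqrt{\delta_N}/2$ and use $N^2\sqrt{\delta_N}\le C\delta_N^{1/3}$. □

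### A.6 Proof of Theorem 4

Constants here depend only on $m$, and $t\to\infty$ with $B$ fixed. Identify opposite faces of the cube, and normalize the volume of the resulting torus to one. The Poisson kernel formula gives

$$
d(z;\theta)=-1-\sum_{j\ge1}a_j\chi_j(z)\chi_j(\theta).
$$

The $\chi_j$ are the orthonormal functions $\sqrt2\cos(\pi k\cdot z)$ and $\sqrt2\sin(\pi k\cdot z)$, with one $k\ne0$ taken from each pair $\pm k$. They are ordered by $|k|_1$, and $a_j=2^{-|k|_1}$. Thus

$$
e^{-Cj^{1/m}}\le a_j\le e^{-cj^{1/m}}.
$$

In Steps 1 and 2 the examples are uniform.

**Step 1. The state cannot retain many sums.** Let $n=\lceil300B\rceil$, $s=\lfloor t/2\rfloor$ and $\chi=(\chi_1,\dots,\chi_n)$. Put $Y=s^{-1/2}\sum_{i\le s}\chi(z_i)$. We show that for large $t$,

$$
E\,|E(Y\mid W_s)|^2\le n/2.\tag{22}
$$

Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information, with natural logarithms. For $\sqrt t\le i\le s$ and each power $\ell$ of $8$ in $[t^{1/4},t^{1/2}]$, put

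$$
I_{i,\ell}=\mathsf I\big(W_i;\ z_{i-\ell+1},\dots,z_{i-\ell/8}\mid W_{i-\ell}\big).
$$

The Markov property gives

$$
I_{i,\ell}\le\mathsf H(W_i\mid W_{i-\ell})-\mathsf H(W_i\mid W_{i-\ell/8}).
$$

These differences telescope, so $\sum_\ell I_{i,\ell}\le B\log t$. There are at least $\frac14\log_8t-1$ scales. Hence, for large $t$, some $\ell$ has $\sum_iI_{i,\ell}\le9sB$. For some residue class of $i$ modulo $\ell$, the sum over that class is at most $9sB/\ell$.

The blocks $(i-\ell,i]$ belonging to this class cover $(0,s]$, apart from two end pieces of total length at most $2\sqrt t$. Condition on the states at all endpoints of these blocks and pieces. By the Markov property, the conditional mean of the sum of $\chi$ over each interval depends only on its two endpoint states. These conditional means are martingale differences, so they are orthogonal. Therefore $s\,E|E(Y\mid W_s)|^2$ is at most the sum of their second moments.

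Fix a block $(i-\ell,i]$ and put $\ell'=7\ell/8$. Let $X$ be the sum of $\chi$ over its first $\ell'$ examples, divided by $\sqrt{\ell'}$, and let $\mu=E(X\mid W_{i-\ell},W_i)$. Since $|\chi|\le\sqrt{2n}$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\log E\,e^{u\cdot X}\le|u|^2\qquad\text{if }|u|^2\le\ell'/(2n).
$$

Suppose $|\mu|^2\le2\ell'/n$, and take $u=\mu/2$ in the variational inequality for relative entropy. It bounds $|\mu|^2/4$ by the relative entropy of the conditional law of these $\ell'$ examples with respect to their original law. The examples are independent of $W_{i-\ell}$, so this relative entropy has mean $I_{i,\ell}$. Thus

$$
E|\mu|^2\le4I_{i,\ell}+\frac n{2\ell'}E|X|^4=4I_{i,\ell}+o(1).
$$

Including the last $\ell/8$ examples, the second moment for the whole block is at most $8\ell I_{i,\ell}+n\ell/4+o(\ell)$. The end pieces contribute at most $2n\sqrt t$. Summing and dividing by $s$ gives $72B+n/4+o(1)$, which proves (22).

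**Step 2. The lost information affects the minimizer.** Define

$$
H(\theta)=-\sqrt t\,(\hat D_t(\theta)+1),\qquad\rho_t=E\big(\max H-H(\hat\theta_t)\big).
$$

Write $H=H_1+H_2$, where $H_1$ is the contribution of the first $s$ examples. Given $W_s$, draw a conditionally independent copy of those examples, independently of everything the learner receives after time $s$. Let $Y'$ and $H_1'$ be the corresponding copies, and put

$$
H'=H_1'+H_2,\qquad u=H_1-H_1'.
$$

Then $(H',\hat\theta_t)$ has the same law as $(H,\hat\theta_t)$, and $H_2$ is independent of $(H_1,H_1')$.

By (22), $E|Y-Y'|^2\ge n$. Also $E|Y-Y'|^4\le16E|Y|^4\le49n^2$ for large $t$. The Paley–Zygmund inequality gives $|Y-Y'|^2\ge n/2$ with probability at least $1/200$. In that event, one of the first $n$ Fourier coefficients of $u$ has absolute value at least $a_n/3$. By Parseval's identity,

$$
\max_i\sup_\theta|\partial_iu(\theta)|\ge a_n.\tag{23}
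$$

On the complex strip $\pi|\operatorname{Im}\theta|_\infty\le\frac12\log2$ we have $|\chi_j|\le\sqrt2\,a_j^{-1/2}$. The suprema of $|H|$, $|H'|$ and $|u|$ on this strip therefore have bounded expectations. By Markov's and Cauchy's inequalities, there is $R=R(m)\ge1$ such that, except with probability $1/1000$, the gradients and Hessians of these three functions are bounded by $R$ on the strip of half that width.

We use propagation of smallness ([22]; see also [2]) in the following form. Let a real periodic function be holomorphic and bounded by $R$ on a fixed strip. If its absolute value is at most $3\varepsilon$ on a subset of the torus of measure at least $v>0$, then its supremum on the torus is at most $C_v\varepsilon^\vartheta$. The constants $C_v\ge1$ and $\vartheta\in(0,1)$ depend only on $m$, $R$, $v$ and the strip.

We will choose $v$ depending only on $m$. Put

$$
\varepsilon=(a_n/(2C_v))^{1/\vartheta},\qquad\mathcal S=\{\theta:|\nabla u(\theta)|\le3\varepsilon\}.
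$$

Let $\mathcal E$ be the event that (23) and the derivative bounds hold, and that $\hat\theta_t$ maximizes both $H$ and $H'$ to within $\varepsilon^2/(2R)$. By Markov's inequality,

$$
\Pr(\mathcal E)\ge\frac1{200}-\frac1{1000}-\frac{4R\rho_t}{\varepsilon^2}.\tag{24}
$$

On $\mathcal E$, propagation of smallness applied to the functions $\partial_iu$ gives $|\mathcal S|<v$. Also $|\nabla H(\hat\theta_t)|\le\varepsilon$ and $|\nabla H'(\hat\theta_t)|\le\varepsilon$, since otherwise a gradient step would gain more than $\varepsilon^2/(2R)$. So the ball of radius $\varepsilon/R$ about $\hat\theta_t$ lies in $\mathcal S$, and $|\nabla H|\le2\varepsilon$ on it. It follows that

$$
c(\varepsilon/R)^m\Pr(\mathcal E)\le E\Big[\mathbf 1\{|\mathcal S|<v\}\int_{\mathcal S}\mathbf 1\{|\nabla H_1(\theta)+\nabla H_2(\theta)|\le2\varepsilon\}\,d\theta\Big].
$$

The law of $\nabla H_2(\theta)$ does not depend on $\theta$, and it converges to a non-degenerate Gaussian law. It therefore gives probability at most $C\varepsilon^m+o(1)$ to every ball of radius $2\varepsilon$, uniformly in the center. Conditioning on $(H_1,H_1')$, which determines $\mathcal S$, we obtain

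$$
\Pr(\mathcal E)\le CR^mv+o(1).
$$

Choose $v$ so that $CR^mv\le1/1000$. Then (24) gives

$$
\liminf_t\rho_t\ge c\varepsilon^2\ge\rho:=\exp(-CB^{1/m}).
$$

This is (7).

**Step 3. From training error to generalization error.** Fix $0<\tau\le1$ and an integer $n'$. Consider the $2n'$ densities

$$
p_{j,\pm}=1\pm\tau t^{-1/2}\chi_j,\qquad j\le n',
$$

which lie between $1/2$ and $3/2$ for large $t$. Their total losses are $D_{j,\pm}=-1\mp\tau t^{-1/2}a_j\chi_j$. Their likelihood ratios relative to $p_0$ are

$$
\Lambda_{j,\pm}=\prod_{i\le t}\big(1\pm\tau t^{-1/2}\chi_j(z_i)\big).
$$

Expand the products. Different terms are orthogonal under $p_0$, so

$$
\Big\|\frac{\Lambda_{j,+}-\Lambda_{j,-}}2-\frac\tau{\sqrt t}\sum_{i\le t}\chi_j(z_i)\Big\|_2^2\le\sum_{k\ge3}\frac{\tau^{2k}}{k!}\le\tau^6 .
$$

Hence every estimator $\tilde\theta$, possibly randomized, satisfies

$$
\frac{\sqrt t}{2n'}\sum_{j,\pm}E_{p_{j,\pm}}\big(D_{j,\pm}(\tilde\theta)+1\big)=-\frac{\tau^2}{n'}\Big(E_{p_0}H(\tilde\theta)+O\Big(\tau^2+\sum_{j>n'}a_j\Big)\Big).
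$$

Subtract this identity for $\theta_t^{\rm bat}$ from the one for $\hat\theta_t$. The average of $\sqrt t\,(R_t-R_t^{\rm bat})$ over the $2n'$ densities is at least

$$
\frac{\tau^2}{n'}\Big(\rho_t-C\tau^2-C\sum_{j>n'}a_j\Big).
$$

Take $\tau^2=c\rho$ with $c$ small, and $n'=\lceil C'B\rceil$ with $C'$ large. The lower limit is then at least $c\rho^2/(2n')$, which proves (8) after enlarging $C$. □

### A.7 Proof of Corollary 5

For $n\ge2$, let $\mathcal L_n$ be the learner of Definition 2 with $N=A=n$ and starting time $S_n$. Its memory bound holds from a time that does not depend on $S_n$.

Choose $S_2<S_3<\cdots$ successively, subject to two conditions. First, the guarantee of Theorem 1 for $\mathcal L_n$ holds from time $S_{n+1}$ on. Second, for $t\ge S_n$, the learners $\mathcal L_{n-1}$ (if present) and $\mathcal L_n$ together fit in $B_t$ words. Both conditions can be met because $B_t\to\infty$.

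Use the estimator of $\mathcal L_n$ for $S_{n+1}\le t<S_{n+2}$, and then discard that learner. At most two learners run at any time. The resulting sequence is $(N,A)$-accurate for every fixed $N$ and $A$. Apply Theorems 2 and 3 and let $N\to\infty$, with $A$ arbitrarily large. The last assertion of the corollary is (8). □
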